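# Limits of Semidefinite Hierarchies for Testing the Nullspace Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical linear and semidefinite relaxations of the nullspace constant of an $m\times n$ matrix cannot certify sparse recovery beyond cardinality $O(\sqrt m)$ when $n\ge 2m$. We show that this barrier extends to the Lasserre hierarchy of the same bilinear program. For *every* matrix with $n\ge C\ell^{10}m$, the relaxation of degree $\ell$ fails at cardinality $C\ell^9\sqrt m$, even if sums of squares are replaced by arbitrary nonnegative polynomials. A similar bound holds for incoherent matrices as soon as $n\ge2m$. Conversely, when $n=O(m)$, there are matrices on which degree $m^{o(1)}$ certifies recovery at cardinality proportional to $m$. Relaxations of subpolynomial degree can improve the exponent $1/2$ on some matrix if and only if $n=m^{1+o(1)}$.

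## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ with $n>m$. Minimizing $\|x\|_1$ subject to $Ax=Ax_0$ recovers every signal $x_0$ with at most $k$ nonzero coefficients exactly when the nullspace constant
$$\alpha_k(A)=\max\{y^Tx:\ Ax=0,\ \|x\|_1\le1,\ \|y\|_\infty\le1,\ \|y\|_1\le k\}\tag{1}$$
is smaller than $1/2$ (Donoho and Huo, 2001; Cohen et al., 2009). The best matrices have this property for $k$ of order $m/\log(en/m)$ (Kashin, 1977; Garnaev and Gluskin, 1984), but computing $\alpha_k$ is NP-hard (Tillmann and Pfetsch, 2014).

Juditsky and Nemirovski (2011) bound (1) by a linear program, and d'Aspremont and El Ghaoui (2011) bound it by a semidefinite program. Both papers prove that, for $n\ge 2m$, their bound certifies recovery only up to $k=O(\sqrt m)$, *whatever the matrix*. The semidefinite counterexample, credited there to Nemirovski, is built from a projector onto the nullspace. The second paper ends by asking for tractable tests that do better.

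The standard way to tighten these relaxations is to raise their degree, following Sherali and Tuncbilek (1992), Lasserre (2001) and Parrilo (2003). Kellner and Theobald (2016) study such hierarchies for general bilinear programs. Existing evidence that higher degrees will not help is indirect. Koiran and Zouzias (2014) and Wang et al. (2016) derive hardness of certifying restricted isometry from planted subgraph conjectures. Ding et al. (2021) prove lower bounds against low degree statistical tests on Gaussian matrices. Potechin and Rajendran (2020) prove sum of squares lower bounds for random instances of sparse PCA. None of these results excludes that a well chosen matrix has a low degree certificate.

In this paper, we determine the shapes for which some matrix has a certificate of subpolynomial degree beyond the square root barrier.

- For every matrix with $n\ge m^{1+\beta}$, certifying $\alpha_k<1/2$ at $k\ge m^{1/2+\beta}$ requires degree $\Omega(m^{\beta/10})$ (Theorem 5). The matrix need not be random or incoherent.
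- The barrier also holds for all $n\ge2m$ if the projector onto the row space has small off-diagonal coefficients (Theorem 6).
- When $n=m^{1+o(1)}$, some matrices are certified at $k=m^{1-o(1)}$ in degree $m^{o(1)}$, with $k=\Omega(m)$ if $n=O(m)$ (Theorem 8).

These statements concern the hierarchy built on the convex description of the $\ell_1$ ball in (1). They do not rule out other tractable tests, and Proposition 10 shows that adding nonconvex redundant constraints can change the exponent.

Our lower bounds construct no moment matrix. We substitute a sparse sign vector, projected onto the nullspace, into a supposed certificate. This vector is far from feasible, but its error is small in a seminorm adapted to low degree polynomials, and a maximum principle gives a contradiction. The main tool is Markov's inequality, whose use for degree lower bounds goes back to Nisan and Szegedy (1994) and Stengle (1996).

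The upper bound uses real Tanner codes, as in Guruswami et al. (2008), and turns the edge orientation argument of Feldman and Stein (2005) into a polynomial identity. Expanders were already known to give good sensing matrices (Berinde et al., 2008), and Jeronimo et al. (2023) give sum of squares proofs of distance for Tanner codes over finite alphabets. What we add is a low degree certificate for (1) itself.

Section 2 defines the hierarchy and Section 3 proves the lower bounds. Section 4 shows that neither the condition on the shape nor the choice of formulation can be ignored.

**Notation.** We write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors and $\|B\|_2$ for the spectral norm. For $u\ge0$ we set $|u|=\mathbf 1^Tu$. The letters $C,c$ denote positive absolute constants, and we always assume $1\le k\le n$.

## 2 Sparse recovery & polynomial certificates

The maximum in (1) is attained at a vector $y\in\{-1,0,1\}^n$. We encode it as $y=y^+-y^-$, with $(y_i^+,y_i^-)\in\{(0,0),(1,0),(0,1)\}$, and set $s=y^++y^-$. A polynomial in $y$ means a polynomial in $(y^+,y^-)$. Let $\mathcal Y$ be the set of these sign vectors and $\mathcal Y_k$ the subset where $|s|\le k$. Then $\alpha_k$ is the maximum of $y^Tx$ over $(x,t,y)\in\ker A\times\mathbf R^n\times\mathcal Y$, subject to the nonnegativity of the affine functions
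$$t_i\pm x_i,\qquad 1-\mathbf 1^Tt,\qquad y_i^\pm,\qquad 1-s_i,\qquad k-|s|.\tag{2}$$

**Definition.** We write $f\preceq_\ell g$ if there is an identity
$$g-f=\sum_a\sigma_a\,g_a\quad\text{on }\ker A\times\mathbf R^n\times\mathcal Y,\tag{3}$$
in which each $g_a$ is a product of functions from (2), each $\sigma_a$ is a sum of squares, and $\deg\sigma_a+\deg g_a\le\ell$. Empty products and repeated factors are allowed. The relaxation of degree $\ell$ is
$$SOS_\ell(A,k)=\inf\{\alpha:\ y^Tx\preceq_\ell\alpha\}.$$

This is a semidefinite program of size $n^{O(\ell)}$, and $\alpha_k\le SOS_\ell(A,k)$. Since all products of constraints are allowed, it is at least as tight as the usual linear and semidefinite hierarchies for (2).

Degree two already contains the relaxations discussed above. Every monomial of degree at most $\ell$ lies between $-1$ and $1$ for the order $\preceq_\ell$, so there is no duality gap. Thus $SOS_2$ is the maximum of $\tilde{\mathbf E}[y^Tx]$ over linear functionals with $\tilde{\mathbf E}1=1$ that are nonnegative on the right side of (3). Set $X=\tilde{\mathbf E}xx^T$, $Y=\tilde{\mathbf E}yy^T$ and $Z=\tilde{\mathbf E}yx^T$. The resulting block matrix is positive semidefinite, $AXA^T=0$, and
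$$|X_{ij}|\le\tilde{\mathbf E}\,t_it_j,\qquad |Y_{ij}|\le\tilde{\mathbf E}\,s_is_j,\qquad |Z_{ij}|\le\tilde{\mathbf E}\,s_it_j.$$
The remaining pairwise products of (2) then give all the norm and columnwise constraints of d'Aspremont and El Ghaoui (2011).

Our lower bounds apply to a larger class of identities. A *weak certificate* of degree $\ell$ for the bound $\alpha$ is an identity $\alpha-y^Tx=\sum_a\sigma_ag_a$ as in (3), with two changes. It need only hold on $\ker A\times\mathbf R^n\times\mathcal Y_k$, and the $\sigma_a$ may be any polynomials that are nonnegative on this set. Such a certificate may, for example, use the restricted isometry inequalities on sparse sign vectors for free whenever they are true.

## 3 Limits of Performance

Throughout this section, we fix $\ell\ge1$ and $0<\epsilon\le1/2$, and set $L=2\ell$. We choose a set $\Omega\subset\{1,\dots,n\}$ of size $N$ and a matrix $B\in\mathbf R^{n\times n}$ such that
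$$e_j-Be_j\in\ker A,\qquad j\in\Omega.\tag{4}$$
All sign vectors $y$ below are supported in $\Omega$, and we write $\nu=By$, so that $y-\nu\in\ker A$.

### 3.1 Reduction to sign vectors

We first eliminate $x$. A certificate then becomes a proof that $\|\nu\|_1$ is not much smaller than $\|y\|_1$.

**Lemma 1.** *Suppose there is a weak certificate of degree $\ell$ for the bound $1-\epsilon$. Let*
$$H(y,\tau)=(|s|+|\tau|)^{\ell-1}\big((2-\epsilon)|\tau|-\epsilon|s|\big).$$
*Then, for $y\in\mathcal Y_k$ and $\tau\in\mathbf R^n_+$, we have an identity*
$$H(y,\tau)=\sum_aF_a(y,\tau)\,\Pi_a(\tau,\nu).\tag{5}$$
*Here each $F_a$ is a polynomial that is nonnegative for these $(y,\tau)$, each $\Pi_a$ is a product of factors $\tau_i\pm\nu_i$, and $\deg F_a+\deg\Pi_a\le L$.*

**Proof.** Absorb the factors involving only $y$ into the $\sigma_a$. For $T=\mathbf 1^Tt>0$, evaluate the certificate at $(x/T,t/T,y)$ and multiply by $T^\ell$. The terms containing the factor $1-\mathbf 1^Tt$ vanish. We obtain $T^{\ell-1}((1-\epsilon)T-y^Tx)$ as a sum of products of factors $t_i\pm x_i$, with polynomial multipliers that are nonnegative when $T>0$. Each term has degree at most $\ell$ in $(x,t)$ and at most $\ell$ in $y$.

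Substitute $x=y-\nu$ and $t=s+\tau$. The case $T=0$ follows by continuity in $\tau$. Since
$$t_i\pm x_i=2y_i^\pm+(\tau_i\mp\nu_i),$$
expanding the products gives terms of the required form. Finally, add to both sides
$$T^{\ell-1}(|\tau|-y^T\nu)=T^{\ell-1}\sum_i\big(y_i^+(\tau_i-\nu_i)+y_i^-(\tau_i+\nu_i)+(1-s_i)\tau_i\big).$$
Because $y^Tx=|s|-y^T\nu$ and $T=|s|+|\tau|$, the left side becomes $H$. ∎

### 3.2 Randomization

Let $p=(p_j^+,p_j^-)_{j\in\Omega}\ge0$ satisfy $p_j^++p_j^-\le1$. We write $\mathbf E_p$ for the expectation over independent coordinates with $\mathbf P(y_j=\pm1)=p_j^\pm$. If $G$ has degree at most $L$ in $y$, then $\mathbf E_pG$ is a polynomial of degree at most $L$ in $p$.

These samples need not lie in $\mathcal Y_k$. The following standard inclusion–exclusion argument shows that this does not matter.

**Lemma 2.** *Suppose $k\ge L(2|p|+1)$. If $G(y)$ has degree at most $L$ and is nonnegative on $\mathcal Y_k$, then $\mathbf E_pG\ge0$.*

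**Proof.** Set $\pi_j=p_j^++p_j^-$ and $\pi^S=\prod_{j\in S}\pi_j$. Starting from singletons, merge groups of indices as long as the merged group has total $\pi$-mass at most one. This partitions $\Omega$ into at most $2|p|+1$ groups. Within a group, give each subset $S$ with $\#S\le L$ the weight
$$w(S)=\sum_{U\supset S,\ \#U\le L}(-1)^{\#U-\#S}\pi^U=\pi^S\sum_{i=0}^{L-\#S}(-1)^i\varsigma_i,$$
where $\varsigma_i$ is the $i$-th elementary symmetric function of the other $\pi_j$ in the group. Since $\varsigma_{i+1}\le\varsigma_1\varsigma_i\le\varsigma_i$, we have $w(S)\ge0$. Möbius inversion gives $\sum_{S\supset U}w(S)=\pi^U$ whenever $\#U\le L$, so in particular $w$ is a probability distribution.

Sample a subset independently in each group, and give its elements independent signs with probabilities $p_j^\pm/\pi_j$. The resulting vector lies in $\mathcal Y_k$, and its moments of degree at most $L$ agree with those of $\mathbf E_p$. ∎

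We now let $p$ and $\tau$ vary. Let $\kappa\ge1$ and $R>0$, and let $\|\cdot\|$ be the $\ell_2$ or the $\ell_\infty$ norm on $\mathbf R^{2N}$. Set $\theta=\epsilon\kappa/4$ and
$$\mathcal D=\Big\{\frac{\kappa}{2N}\mathbf 1+v:\ v\ge0,\ \|v\|\le R\Big\},\qquad \mathcal S=\{\tau\in\mathbf R_+^n:\ |\tau|\le\theta\}.$$
We call these choices *admissible* if every $p\in\mathcal D$ satisfies $p_j^++p_j^-\le1$ and $|p|\le2\kappa$. In that case, define the seminorm
$$\|G\|_*=\max_{p\in\mathcal D,\ \tau\in\mathcal S}|\mathbf E_pG(y,\tau)|$$
and the constant
$$K=\max_{p\in\mathcal D}\Big(\|B(p^+-p^-)\|_1+\frac{8L^2}{R}\sum_{i=1}^n\|p^{(i)}\|\Big),\quad\text{where } p^{(i)}=(B_{ij}p_j^+,B_{ij}p_j^-)_{j\in\Omega}.$$

The next lemma bounds the cost of dividing by $\tau_i$ and of multiplying by $\nu$. Its point is that $K$ can be much smaller than the typical value of $\|\nu\|_1$.

**Lemma 3.** *For admissible choices and polynomials $G,G_1,\dots,G_n$ in $(y,\tau)$ of degree less than $L$,*
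$$\|G\|_*\le\frac{2L^2}{\theta}\|\tau_iG\|_*\qquad\text{and}\qquad\Big\|\sum_i\nu_iG_i\Big\|_*\le K\max_i\|G_i\|_*.$$

**Proof.** Markov's inequality states that $|f'(0)|\le2L^2\max_{[0,1]}|f|$ for a univariate polynomial $f$ of degree at most $L$.

For the first bound, fix $p\in\mathcal D$ and $\tau\in\mathcal S$, and set
$$f(u)=u\,\mathbf E_pG\big(y,(1-u)\tau+u\theta e_i\big).$$
For $u\in[0,1]$, the second argument lies in $\mathcal S$ and its $i$-th coordinate is at least $u\theta$. Hence $|f|\le\|\tau_iG\|_*/\theta$ on $[0,1]$, while $f'(0)=\mathbf E_pG(y,\tau)$.

For the second bound, fix $\tau$ and set $g_i(p)=\mathbf E_pG_i(y,\tau)$. Markov's inequality on a segment gives
$$|\nabla g_i(p)^T(p'-p)|\le2L^2\|G_i\|_*,\qquad p,p'\in\mathcal D.$$
Splitting a vector $v$ with $\|v\|\le R$ into its positive and negative parts writes it as a difference of two points of $\mathcal D$. Therefore, for all $v$,
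$$|\nabla g_i(p)^Tv|\le\frac{4L^2}{R}\|v\|\,\|G_i\|_*.\tag{6}$$
Write $\bar y_j=p_j^+-p_j^-$. Conditioning on $y_j$ shows that
$$\mathbf E_p[y_jG_i]=\bar y_jg_i+p_j^+(1-\bar y_j)\frac{\partial g_i}{\partial p_j^+}-p_j^-(1+\bar y_j)\frac{\partial g_i}{\partial p_j^-}.$$
Multiplying by $B_{ij}$ and summing over $j$, we get $\mathbf E_p[\nu_iG_i]=(B\bar y)_ig_i+\nabla g_i^Tv$ with $\|v\|\le2\|p^{(i)}\|$. Apply (6) and sum over $i$. ∎

These estimates combine into a criterion for the nonexistence of certificates.

**Lemma 4.** *Suppose the choices are admissible, $k\ge5L\kappa$ and $K\le\epsilon\kappa/(16L^3)$. Then there is no weak certificate of degree $\ell$ for the bound $1-\epsilon$.*

**Proof.** Assume there is one, so that (5) holds. Since $L(2|p|+1)\le5L\kappa$ on $\mathcal D$, Lemma 2 lets us apply $\mathbf E_p$ to any identity or inequality of degree at most $L$ that is valid on $\mathcal Y_k$.

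Treat $\nu$ as an independent variable for a moment. For a word $I=(i_1,\dots,i_r)$, write $\tau_I=\tau_{i_1}\cdots\tau_{i_r}$, define $\nu_I$ likewise, and set
$$\Phi=\sum_aF_a\,\Pi_a(\tau,0),\qquad G_I=\sum_aF_a\,\frac{\partial^r\Pi_a}{\partial\nu_{i_1}\cdots\partial\nu_{i_r}}(\tau,0).$$
Then $\deg G_I\le L-r$, and Taylor's formula turns (5) into
$$H=\Phi+\sum_{r=1}^L\frac1{r!}\sum_{I\in\{1,\dots,n\}^r}\nu_IG_I.\tag{7}$$

Each derivative selects one of at most $L$ factors of $\Pi_a$ and replaces it by $\pm1$. Multiplication by $\tau_I$ restores these factors. Since $F_a\ge0$, it follows that
$$-L^r\Phi\le\tau_IG_I\le L^r\Phi\quad\text{on }\mathcal Y_k\times\mathbf R_+^n.$$
Thus $\|\tau_IG_I\|_*\le L^r\|\Phi\|_*$. Applying the first bound of Lemma 3 $r$ times gives
$$\|G_I\|_*\le(2L^3/\theta)^r\|\Phi\|_*.$$
Now apply the second bound $r$ times to the inner sum in (7), one index at a time. Since $2L^3K/\theta\le1/2$, we obtain
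$$\|H-\Phi\|_*\le\sum_{r\ge1}\frac1{r!}\Big(\frac{2L^3K}{\theta}\Big)^r\|\Phi\|_*\le(e^{1/2}-1)\|\Phi\|_*.$$

The function $\mathbf E_p\Phi$ is nonnegative on the compact set $\mathcal D\times\mathcal S$. At a point $(p,\tau)$ where it is largest, we therefore have
$$\mathbf E_pH\ge(2-e^{1/2})\|\Phi\|_*\ge0.$$
On the other hand, the first factor of $H$ is nondecreasing in $|s|$ and the second is decreasing. Chebyshev's association inequality and $\mathbf E_p|s|\ge\kappa$ give
$$\mathbf E_pH\le\mathbf E_p\big[(|s|+|\tau|)^{\ell-1}\big]\,(2\theta-\epsilon\kappa)<0,$$
a contradiction. ∎

### 3.3 Performance

It remains to choose $B$ and $\mathcal D$. Let $P$ be the orthogonal projector onto the row space of $A$, and set $\Lambda=32L^3/\epsilon$. The condition on $K$ in Lemma 4 then reads $K\le2\kappa/\Lambda$.

**Theorem 5.** *Let $A\in\mathbf R^{m\times n}$ be any matrix. If*
$$n\ge C\epsilon^{-2}\ell^{10}\,m\qquad\text{and}\qquad k\ge C\epsilon^{-2}\ell^9\sqrt m,$$
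*then there is no weak certificate of degree $\ell$ for the bound $1-\epsilon$. In particular, $SOS_\ell(A,k)\ge1-\epsilon$.*

**Proof.** Take $B=P$ and $\Omega=\{j:P_{jj}\le2m/n\}$. Then (4) holds, and $N\ge n/2$ because $\operatorname{Tr}P\le m$. Use the $\ell_2$ norm, with
$$\kappa=23L^2\Lambda^2\sqrt m,\qquad R=\frac{\kappa}{\Lambda\sqrt n}.$$
For $C$ large enough, the hypotheses give $k\ge5L\kappa$ and $n\ge(92L^2\Lambda)^2m$. The latter implies $R\le1/4$ and $\Lambda\le\sqrt n$. For $p\in\mathcal D$, we then have
$$p_j^++p_j^-\le\frac{2\kappa}n+2R\le4R\le1,\qquad|p|\le\kappa+\sqrt{2n}\,R\le2\kappa,$$
so the choices are admissible.

The constant part of $p$ cancels in $p^+-p^-$, so $\|p^+-p^-\|_2\le R$. Hence
$$\|P(p^+-p^-)\|_1\le\sqrt n\,R=\kappa/\Lambda.$$
Next, $\|p\|_2\le\kappa/\sqrt{2N}+R\le2\Lambda R$. The Cauchy–Schwarz inequality and $\sum_iP_{ij}^2=P_{jj}$ give
$$\sum_i\|p^{(i)}\|_2\le\sqrt n\,\Big(\sum_{j\in\Omega}P_{jj}\big((p_j^+)^2+(p_j^-)^2\big)\Big)^{1/2}\le2\sqrt{2m}\,\Lambda R.$$
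Thus $K\le\kappa/\Lambda+23L^2\Lambda\sqrt m=2\kappa/\Lambda$, and Lemma 4 applies. ∎

With $\epsilon=1/2$, the theorem says that a certificate of $\ell_1$ recovery on any matrix has degree
$$\ell\ge c\,\min\big\{(k/\sqrt m)^{1/9},\ (n/m)^{1/10}\big\}.$$
We have not optimized the powers of $\ell$. The exponent of $m$ is sharp, since Juditsky and Nemirovski (2011) certify $k$ of order $\sqrt{m/\log(en/m)}$ on matrices with optimal restricted isometry.

A bound on coherence can replace the condition on the shape.

**Theorem 6.** *Let $n\ge2m$ and $\mu=\max_{i\ne j}|P_{ij}|$. The conclusions of Theorem 5 hold whenever*
$$k\ge C\epsilon^{-2}\ell^9(1+n\mu).$$

**Proof.** Take $\Omega=\{j:P_{jj}\le3/4\}$, so that $N\ge n/3$. For $j\in\Omega$, set
$$Be_j=e_j-\frac{(I-P)e_j}{1-P_{jj}}=\frac{(P-\operatorname{diag}P)e_j}{1-P_{jj}},$$
and let the other columns be zero. Then (4) holds, $|B_{ij}|\le4\mu$ and $\|B\|_2\le4$. Use the $\ell_\infty$ norm, with
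$$\kappa=160L^2\Lambda^2(1+n\mu),\qquad R=\frac{\kappa}{8\Lambda N}.$$
For $C$ large enough, $5L\kappa\le k\le n$. Hence $p_j^++p_j^-\le2\kappa/N\le1$ and $|p|\le2\kappa$ on $\mathcal D$, so the choices are admissible. Finally, $\|p^+-p^-\|_2\le\sqrt N R$ and $\|p\|_\infty\le5\Lambda R$, which gives
$$K\le4\sqrt{nN}\,R+160L^2\Lambda n\mu\le2\kappa/\Lambda.$$
Lemma 4 applies again. ∎

For a unit norm tight frame, $n\mu$ is $m$ times the mutual coherence, so $n\mu\le\sqrt m$ for every equiangular tight frame. For Gaussian matrices and random real partial Fourier matrices with $m\ge\log n$, standard concentration bounds give $n\mu=O(\sqrt{m\log n})$ with high probability. Theorem 6 thus covers these matrices down to $n=2m$.

## 4 Tightness

### 4.1 Matrices with few columns

In the classical relaxations, the barrier holds for all matrices with $n\ge2m$. We now show that this fails at degree $m^{o(1)}$.

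Take a $d$-regular bipartite multigraph with $M$ vertices on each side and $n=Md$ edges. Let $\lambda$ bound the second singular value of its biadjacency matrix divided by $d$. Let $\gamma\le1/2$ be such that $1/\gamma$ and $h=\gamma d$ are integers, and let $A_0\in\mathbf R^{g\times d}$ satisfy $\alpha_h(A_0)\le1/10$.

Index the coordinates of $x$ by edges and write $E(v)$ for the edges at a vertex $v$. Let $A$ be the matrix with $2Mg$ rows that imposes $A_0x_{E(v)}=0$ at every vertex.

We certify this matrix by assigning each edge in the support of $y$ to one of its endpoints, without overloading any vertex. Lightly loaded vertices claim their edges in successive rounds, and a fractional version of this procedure is polynomial in $y$.

**Lemma 7.** *Set $r_j=2j^2/\gamma$ and let $J\ge1$ be an integer. Suppose that*
$$\gamma^{J^2/2}\le\frac1{20n},\qquad\lambda\le\frac{\gamma^J}{2r_J^2},\qquad k\le2^{-10}\gamma^3n.$$
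*Then $SOS_\ell(A,k)\le9/20$ for $\ell=3d\,(5J^2/\gamma)^J$.*

**Proof.** Identities of the form (3) can be added and multiplied, and degrees add under multiplication. Call a polynomial $a(y)$ a *weight of degree $D$* if $0\preceq_Da\preceq_D1$. Complements and averages of weights are weights. So are products, since $1-ab=(1-a)+a(1-b)$. We omit the subscript on $\preceq$ below.

*Step 1: assignment.* Set $a_e^0=s_e$. For $j=1,\dots,J$ and an edge $e$ with left endpoint $u$ and right endpoint $v$, define
$$z_v^j=\frac1d\sum_{f\in E(v)}a_f^{j-1},\qquad c_v^j=(1-z_v^j)^{r_j},\qquad a_e^j=a_e^{j-1}(1-c_u^j)(1-c_v^j),$$
with the same formulas for $z_u^j$ and $c_u^j$. These are weights of degree at most $D_j=\prod_{i\le j}(2r_i+1)$. Set
$$w_{u,e}=\sum_ja_e^{j-1}c_u^j,\qquad w_{v,e}=\sum_ja_e^{j-1}(1-c_u^j)c_v^j.$$
Telescoping gives
$$s_e=w_{u,e}+w_{v,e}+a_e^J,\tag{8}$$
so $w_{u,e}$ and $w_{v,e}$ are weights of degree $D_J$.

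For a weight $z$, expanding $(z+(1-z))^{r+1}=1$ shows that $z(1-z)^r\preceq1/r$. Hence, at every vertex $v$ on either side,
$$\sum_{e\in E(v)}w_{v,e}\preceq d\sum_jz_v^j(1-z_v^j)^{r_j}\preceq d\sum_j\frac1{r_j}\le h.\tag{9}$$

*Step 2: little remains unassigned.* Let $S_j=\sum_ea_e^j$ and $\rho_j=2^{-10}\gamma^{3+j(j+1)/2}$. We claim that $S_j\preceq\rho_jn$ in degree $D_j$. For $j=0$ this follows from the constraint $|s|\le k$.

For the induction step, note that $1-(1-z)^r=z\sum_{i<r}(1-z)^i\preceq rz$. This gives $a_e^j\preceq r_j^2z_u^jz_v^j$. Dropping the superscript on $z$, the expander mixing inequality reads
$$\sum_{e=uv}z_uz_v\preceq\frac dM\Big(\sum_uz_u\Big)\Big(\sum_vz_v\Big)+\frac{\lambda d}2\Big(\sum_uz_u^2+\sum_vz_v^2\Big),$$
where $u$ and $v$ range over the left and right vertices. The difference of the two sides is a positive semidefinite quadratic form in $z$, hence a sum of squares.

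We have $z^2\preceq z$, and the sum of the $z$ on each side is $S_{j-1}/d$. Therefore
$$S_j\preceq r_j^2\big(S_{j-1}^2/n+\lambda S_{j-1}\big)\preceq r_j^2(\rho_{j-1}+\lambda)\rho_{j-1}n.$$
By assumption $r_j^2\lambda\le\gamma^j/2$. Since $j^42^{-(j-1)(j-2)/2}\le41$, we also have
$$r_j^2\rho_{j-1}=2^{-8}j^4\gamma^{(j-1)(j-2)/2}\gamma^j\le\gamma^j/2.$$
As $\rho_j=\gamma^j\rho_{j-1}$, this proves the claim. In particular $a_e^J\preceq S_J\preceq1/20$. Together with $y_ex_e\preceq t_e$, this yields
$$\sum_ea_e^Jy_ex_e\preceq\frac1{20}.\tag{10}$$

*Step 3: local certificates.* Fix a vertex $v$ and set $T_v=\sum_{e\in E(v)}t_e$. Let $\eta\in\{-1,0,1\}^{E(v)}$, and split its support into sets of size at most $h$. The assumption on $A_0$ gives
$$\eta^Tx_{E(v)}\le\frac1{10}\Big(1+\frac{\|\eta\|_1}h\Big)T_v$$
whenever $Ax=0$ and $t\pm x\ge0$. By Farkas' lemma, this linear inequality has a certificate of degree one.

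Multiply it by the weight $\prod_e\pi_e(\eta_e)$, where $\pi_e(\pm1)=w_{v,e}y_e^\pm$ and $\pi_e(0)=1-w_{v,e}s_e$. Summing over $\eta$ and using (9), we get
$$\sum_{e\in E(v)}w_{v,e}y_ex_e\preceq\frac1{10}\Big(1+\frac1h\sum_{e\in E(v)}w_{v,e}s_e\Big)T_v\preceq\frac{T_v}5.\tag{11}$$

Finally, $s_ey_e=y_e$ on $\mathcal Y$ and $\sum_vT_v=2\cdot\mathbf 1^Tt\preceq2$. By (8), adding (10) to the sum of (11) over all vertices gives $y^Tx\preceq9/20$. The largest degree used is $d(D_J+1)+1$, in (11), and $D_J\le(5J^2/\gamma)^J$. ∎

We use two published results to choose the graph and the local matrix.

- For every $M$ and every $d\ge3$, there is a $d$-regular bipartite multigraph on $2M$ vertices with $\lambda\le2/\sqrt d$ (Marcus et al., 2018).
- For $1\le g<d$, there is $A_0\in\mathbf R^{g\times d}$ with $\|z\|_2\le C_0\sqrt{\log(ed/g)/g}\,\|z\|_1$ on its nullspace, where $C_0\ge1$ is an absolute constant (Kashin, 1977; Garnaev and Gluskin, 1984).

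**Theorem 8.** *Suppose $2m\le n=m^{1+o(1)}$. For all large $m$, there is $A\in\mathbf R^{m\times n}$ such that $SOS_\ell(A,k)\le9/20$, with*
$$k\ge c\,m\,(m/n)^3,\qquad\log\ell\le C\sqrt{\log n}\,\big(\sqrt{\log(n/m)}+\log\log n\big).$$

**Proof.** Set $\delta=m/n$ and
$$\frac1\gamma=\Big\lceil\frac{800C_0^2\log(8e/\delta)}\delta\Big\rceil,\qquad J=\Big\lceil\sqrt{\frac{2\log(40n)}{\log(1/\gamma)}}\,\Big\rceil,\qquad d=16r_J^4\gamma^{-2J}.$$
Both $d$ and the degree in Lemma 7 are at most $(J/\gamma)^{O(J)}$. Since $\log(1/\gamma)=O(\log(n/m))$, this gives the stated bound on $\ell$, and shows that $d\le n$ for large $m$.

Take $M=\lceil n/d\rceil$ and $g=\lfloor\delta d/4\rfloor$. Then $n\le Md\le2n$ and $2Mg\le m$. Since $g\ge\delta d/8$, the local matrix satisfies
$$\alpha_h(A_0)\le C_0\sqrt{8\gamma\log(8e/\delta)/\delta}\le1/10.$$
Lemma 7 therefore applies to the matrix with $Md$ columns, with $k=\lfloor2^{-10}\gamma^3n\rfloor\ge c\delta^4n$. Delete $Md-n$ columns, which preserves the certificate upon setting the corresponding variables to zero, and append zero rows if needed. ∎

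Theorems 5 and 8 together identify the shapes for which the barrier holds.

**Corollary 9.** *Let $n=n(m)\ge2m$. As $m\to\infty$, the following statements are equivalent.*

1. *We have $n=m^{1+o(1)}$.*
2. *There are $m\times n$ matrices with $SOS_\ell(A,k)<1/2$ for some $\ell=m^{o(1)}$ and $k=m^{1-o(1)}$.*
3. *There are $\beta>0$ and $m\times n$ matrices with $SOS_\ell(A,k)<1/2$ for some $\ell=m^{o(1)}$ and $k\ge m^{1/2+\beta}$.*

**Proof.** The first statement implies the second by Theorem 8, and the second clearly implies the third. If the first fails, then $n/m$ exceeds a fixed positive power of $m$ along a subsequence. Theorem 5 with $\epsilon=1/2$ excludes the third statement along that subsequence. ∎

### 4.2 Redundant constraints

Adding the equalities $t_i^2=x_i^2$ to (2) does not change $\alpha_k$. It does change the hierarchy, because the substitution in Lemma 1 no longer satisfies the constraints. The next example shows that Theorem 5 cannot be extended to this formulation.

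**Proposition 10.** *For every prime power $q$, there is a matrix with $m=O(q^3\log q)$ rows and $n=(q+1)(q^3+1)$ columns such that $y^Tx\preceq_2\sqrt{2k}/q$ holds modulo the equalities $t_i^2=x_i^2$.*

**Proof.** Let $W$ be the adjacency matrix of the collinearity graph of a generalized quadrangle of order $(q,q^2)$. This regular graph has $n$ vertices and degree $q(q^2+1)\le n/q$. Its other eigenvalues are $q-1$ and $-(q^2+1)$, the latter with multiplicity $q^3-q^2+q$ (Payne and Thas, 2009). It follows that
$$G=I-\frac Wq+\frac{\mathbf 1\mathbf 1^T-I-W}{q^2}$$
is a positive multiple of the projector onto this last eigenspace.

Let $G'$ be the Gram matrix of $n$ unit vectors in dimension $O(\log n)$ whose inner products are at most $1/2$ in magnitude. Normalized random sign vectors suffice. The entrywise product $G\circ G'$ is positive semidefinite with unit diagonal, so it equals $A^TA$ for some $A$ with $O(q^3\log q)$ rows.

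We have $\pm x_ix_j\preceq_2t_it_j$, and $qI+\mathbf 1\mathbf 1^T/q-W$ is positive semidefinite. On $\ker A$, this gives
$$\|x\|_2^2=x^T(I-A^TA)x\ \preceq_2\ \frac{t^TWt}{2q}+\frac{(\mathbf 1^Tt)^2}{2q^2}\ \preceq_2\ \frac{\|t\|_2^2}2+\frac1{q^2}.$$
The added equalities turn this into $\|x\|_2^2\preceq_22/q^2$. With $b=q\sqrt{k/2}$, we conclude from
$$y^Tx\preceq_2\frac{|s|}{2b}+\frac b2\|x\|_2^2.\qquad∎$$

With these equalities, degree two certifies $k$ of order $(m/\log m)^{2/3}$ on these matrices. Without them, Theorem 5 shows that the same conclusion requires degree $m^{\Omega(1)}$.

## 5 Conclusion & Directions for Further Research

For the bilinear program defining the nullspace constant, the square root barrier is not specific to the first relaxation. It holds up to polynomial degree for every matrix with $n\ge m^{1+\beta}$, even when all true polynomial inequalities on the nullspace and on sparse sign vectors are available as multipliers. When $n=O(m)$, by contrast, semidefinite programs of size $\exp(m^{o(1)})$ certify suitable matrices at the optimal rate $k=\Omega(m)$.

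Two questions remain. First, we do not know whether a *fixed* degree can cross the barrier when $n=2m$. By Theorem 6, a matrix that allows this must have a coherent projector. Second, Proposition 10 suggests that tractable tests for wide matrices should be sought by changing the formulation, and it would be useful to know the best exponent attainable with nonconvex redundant constraints.
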